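# Pareto-Efficiency Adjustments in Equilibrium: Large Markets with Known Priorities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mechanisms that correct the Pareto-inefficiency of Deferred Acceptance (DA) are manipulable, yet their distributional effects are usually assessed under truthful reports. I study their equilibria in markets with a fixed number of large schools. Students know their own priorities, and a vanishing share of them, whose lists and priorities have full support, is non-strategic. In the limit, every equilibrium of Efficiency-Adjusted DA (EADA) with full consent is a serial dictatorship whose order depends only on priorities. The outcome is therefore Pareto-efficient for the true preferences. If preferences are independent of priorities, it has the rank distribution of random serial dictatorship.

Adjustments can also create problems that DA did not have. If types have a density bounded away from zero and at least two schools are oversubscribed, every Pareto-efficient mechanism that dominates DA harms a positive share of students in the limit. In some markets with $n$ schools, all these mechanisms raise the average rank from at most 6 to order $n$. With logit preferences, weighted lotteries and at least two oversubscribed schools, EADA strictly increases segregation between the oversubscribed schools and the rest.

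**Keywords:** school choice, EADA, equilibrium, rank-efficiency, segregation.

**JEL classification:** C78, D47.

## 1. Introduction

The case for adjusting Deferred Acceptance (DA) is that some students gain and nobody loses. Kesten's (2010) Efficiency-Adjusted DA (EADA) is the leading proposal. It belongs to the class of *stable-dominating* mechanisms, which give every student a school at least as good as her DA school.

Ortega, Ziegler, Arribillaga and Zhao (2025) identify three limits of this class. In the worst case, its average rank exceeds the optimum by a factor proportional to the number of schools, and so does its worst rank. Moreover, if one group of students has priority over another everywhere, no mechanism in the class changes the composition of any school.

Both the promise and the limits take reports to be truthful. However, no mechanism that improves on DA is strategy-proof (Abdulkadiroğlu, Pathak and Roth, 2009). A district that wants to know what an adjustment does to ranks, inequality and segregation therefore needs to know its equilibria. This paper describes those of EADA in large markets, and derives bounds for every Pareto-efficient mechanism in the class.

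**A Motivating Example.** Table 1 shows three students and two schools with one seat each. Unlisted schools are unacceptable.

*Table 1. Preferences (left) and priorities (right), with the DA allocation in bold.*

| $i_1$ | $i_2$ | $i_3$ | | $s_1$ | $s_2$ |
|---|---|---|---|---|---|
| $s_2$ | $s_1$ | $\mathbf{s_1}$ | | $i_1$ | $i_2$ |
| | $\mathbf{s_2}$ | | | $i_3$ | $i_1$ |
| | | | | $i_2$ | $i_3$ |

DA leaves $i_1$ unassigned and is Pareto-efficient, so there is nothing to adjust. Now let $i_1$ add $s_1$ at the end of her list. DA then places her at $s_1$ and expels $i_3$. Every Pareto-efficient stable-dominating mechanism goes on to exchange the seats of $i_1$ and $i_2$. Student $i_1$ has turned priority at a school she does not want into a seat at the school she wants, and $i_3$ bears the cost.

**Equilibrium.** What happens when everybody can do this? I fix the number of schools and let the number of students and seats grow. Lists are unrestricted, and each student knows her own priority scores. A small share of students is non-strategic, with lists and scores that have full support, and this share is then sent to zero. The preferences and priorities of the other students may be correlated in any way.

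Theorem 1 shows that, in this limit, *every* equilibrium of EADA with full consent is a serial dictatorship. EADA closes schools in sequence, and a student can obtain any school that closes while she is still in the algorithm. Her priorities matter only through how long they let her stay. Strategic play thus collapses all the priority orders into one queue.

EADA therefore remains Pareto-efficient with respect to the true preferences. When preferences are independent of priorities, its rank distribution is exactly that of a single lottery.

**Ranks, Inequality and Segregation.** The guarantee that nobody loses does not survive. Theorem 2 covers every Pareto-efficient stable-dominating mechanism. If types have a density bounded away from zero and at least two schools are oversubscribed, each of them leaves a positive share of students strictly worse off than DA. There are also markets with $n$ schools where DA's average rank is at most 6, while each of these mechanisms has an equilibrium average rank above $n/25$.

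Theorem 3 considers two groups with the same logit preferences, one of which has better odds in every school's lottery. If at least two schools are oversubscribed, EADA strictly increases the marginalized share at every other school. With an arbitrarily small difference in odds, a school can be almost perfectly integrated under DA and almost fully segregated under EADA.

## 2. Related Literature

**Incentives under Stable-Dominating Mechanisms.** Truth-telling is an equilibrium of EADA under suitable symmetry conditions on students' information (Kesten, 2010; Reny, 2022). EADA is also not obviously manipulable (Troyan and Morrill, 2020), and truth-telling in it is regret-free (Chen and Möller, 2024). Manipulations like the one in Table 1 are well known. Pápai (2026) shows that, under any improvement on DA, there are schools that a student can obtain only by listing others too. Bando (2014) supports the truthful EADA outcome as an equilibrium of a different game, the one induced by DA. Cerrone, Hermstrüwer and Kesten (2024) and Freer, Klein and Ortega (2026) provide experimental evidence.

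The closest result is due to Dur and Morrill (2020). They show that a mechanism which improves on DA for the reported preferences cannot always do so in equilibrium. Their result establishes that problems with losers exist. Theorem 2 finds a positive share of losers throughout a broad class of markets, in every limit of equilibria, and Theorem 1 says what EADA's outcome is.

**Large Markets.** I use the continuum model of Azevedo and Leshno (2016), and the uniqueness argument in Proposition 1 adapts theirs to the later rounds of EADA. Leshno and Lo (2021) give a cutoff description of Top Trading Cycles. Che and Kojima (2010) and Liu and Pycia (2016) establish large-market equivalences with random serial dictatorship for mechanisms that are asymptotically strategy-proof. EADA is not such a mechanism.

Theorem 1 plays the role for EADA that Ergin and Sönmez (2006) and Pathak and Sönmez (2008) play for the Boston mechanism. The mix of strategic and non-strategic students comes from the latter paper.

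**Ranks and Segregation.** The three criteria studied here are those of Ortega et al. (2025). Ortega et al. (2024) show that, under truthful reports, adjustments benefit almost everyone in balanced random markets. The example in Theorem 2 uses the fact that independent lotteries favor students with long lists (see Arnosti, 2023). The model in Theorem 3 is a large-school version of the soft tiers of Ashlagi, Braverman, Saberi, Thomas and Zhao (2021).

**Contribution.** To my knowledge, this paper gives the first continuum description of EADA and the first description of its large-market equilibria without symmetry assumptions. Earlier work shows that adjustments may fail to repair DA's distributional shortcomings. I show that in equilibrium they can cause them.

## 3. Model

There is a set $S$ of $n$ schools and a null school $s_0$ with unlimited capacity. Let $S_0=S\cup\{s_0\}$, and let $R$ be the set of strict rankings of $S_0$. The *rank* of an option is its position, from $1$ to $n+1$.

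A *finite problem* has $m$ students and a positive quota for each school. Each student has an *entry* $(r,e)$, consisting of a report $r\in R$ and scores $e\in(0,1]^S$. School $s$ gives priority to higher values of $e_s$, and there are no ties. A student *desires* the options that she ranks above her assignment. A matching is *stable* if nobody desires $s_0$, and every school that a student desires is full of students with higher priority. DA selects the stable matching that all students weakly prefer to any other stable matching (Gale and Shapley, 1962).

A *mechanism* maps reports, priority orders and quotas to a matching. It is *stable-dominating* if every student weakly prefers her assignment to her DA assignment (Alva and Manjunath, 2019; Ortega et al., 2025). It is *Pareto-efficient* if no other matching helps some student and harms none. Both properties refer to the reported rankings.

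I study EADA when all students consent. Tang and Yu (2014) show that it can be computed in rounds as follows.

> Run DA on the remaining students and schools. Each school that no remaining student desires leaves, together with its students, whose assignments are final. In the first round the unassigned students also leave, and $s_0$ is said to leave in that round.

**Markets.** A *market* consists of capacities $q_s>0$ and a distribution $\eta$ of types. A type consists of distinct utilities $u\in[0,1]^{S_0}$, scores $e$, and possibly a payoff-irrelevant group label. The only standing assumption is that each score $e_s$ has an atomless distribution.

A distribution of entries is *rich* if each score is atomless and the distribution is bounded below by a positive multiple of the uniform distribution on $R\times(0,1]^S$. Fix any rich distribution $\rho$.

**The Game.** Given a mechanism and $\varepsilon\in(0,1)$, there are $m$ students and school $s$ has $\lceil q_sm\rceil$ seats. Students are drawn independently.

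- With probability $1-\varepsilon$, a student is *strategic*. She privately observes a type drawn from $\eta$ and chooses a report to maximize her expected utility.
- With probability $\varepsilon$, she is *non-strategic* and her entry is drawn from $\rho$.

If the distribution of true rankings and scores is itself rich, it can serve as $\rho$. Non-strategic students are then simply sincere.

An *equilibrium* is a Bayes–Nash equilibrium, possibly mixed and asymmetric. One exists because types are independent and $R$ is finite (Milgrom and Weber, 1985). Its *outcome* $x$ maps each type to the lottery over $S_0$ that a strategic student of that type receives, averaged over the $m$ students.

A sequence of outcomes *converges* to $x$ if its integrals over every Borel set of types, with respect to $\eta$, converge to those of $x$. An *$\varepsilon$-outcome* is a limit of equilibrium outcomes along a sequence $m\to\infty$. A *limit outcome* is a limit of $\varepsilon$-outcomes along a sequence $\varepsilon\to0$. Every sequence of outcomes has a convergent subsequence, by weak compactness in $L^2(\eta)$. Hence limit outcomes exist. They respect the capacities $q$.

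Non-strategic students serve as a refinement. Without them, and under complete information, any stable matching is an equilibrium outcome of any stable-dominating mechanism, because each student can list only her own school and leave nothing to adjust.

### 3.1 Preliminary, Known Results

**Lemma 1** (Tang and Yu, 2014). *From one round of EADA to the next, every remaining student is weakly better off. After the first round, no remaining student is unassigned and at least one school of $S$ leaves in each round.*

The second lemma says that few players can influence a given event. Bounds of this kind appear in Mailath and Postlewaite (1990) and Al-Najjar and Smorodinsky (2000).

**Lemma 2.** *If $X_1,\dots,X_m$ are independent and $E$ is an event, then $\sum_i\operatorname{Var}(\Pr(E\mid X_i))\le 1/4$.*

*Proof.* The variables $\Pr(E\mid X_i)-\Pr(E)$ are the projections of $\mathbf 1_E-\Pr(E)$ on mutually orthogonal subspaces. Apply Bessel's inequality. ∎

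The third lemma is a classical inequality from reliability theory (Birnbaum, Esary and Marshall, 1966; Block and Savits, 1976). Let $P_\theta$ be the law of $n$ independent scores, each with distribution function $y^\theta$. A set of score vectors is *decreasing* if it is closed under lowering scores.

**Lemma 3.** *If $\theta\ge1$ and $D$ is a decreasing Borel set, then $P_\theta(D)\le P_1(D)^\theta$.*

*Proof.* Use induction on $n$, the case $n=0$ being trivial. Let $g(y)$ be the uniform probability of the section of $D$ where the last score is $y$. Since $g$ is weakly decreasing, $G(y)=\int_0^y g\ge yg(y)$. Therefore
$$P_\theta(D)\le\int_0^1 g(y)^\theta\,\theta y^{\theta-1}\,dy\le\int_0^1\theta G(y)^{\theta-1}g(y)\,dy=P_1(D)^\theta.\qquad∎$$

## 4. Results

### 4.1 Cutoffs

Given cutoffs $p\in[0,1]^S$, a student's *budget* is
$$B(e,p)=\{s_0\}\cup\{s\in S:e_s>p_s\}.$$
Her *choice* $c(r,e,p)$ is the element of her budget that $r$ ranks highest. The cutoff of $s_0$ is always zero.

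A *descent* consists of an ordering $s_1,\dots,s_n$ of $S$ and cutoff vectors $p^0\ge p^1\ge\dots\ge p^n$ such that $s_k$ has cutoff zero in $p^k$. A student *exits* at the first stage $k\ge 0$ with $c(r,e,p^k)=s_k$, and her *assignment* is then $a(r,e)=s_k$.

Let $A_k$ be the set of entries that have not exited before stage $k$, and let $T_k=\{s_k,\dots,s_n\}$. Budgets only grow, so a student in $A_k$ ranks her stage-$k$ choice above each of $s_0,\dots,s_{k-1}$. That choice therefore lies in $T_k$, and everybody exits by stage $n$.

For a distribution of entries $\nu$, define demands
$$D^k_s(p)=\nu\{(r,e)\in A_k:c(r,e,p)=s\}.$$
The descent *clears* $(\nu,q)$ if
$$D^0_s(p^0)\le q_s\ \text{ for all }s\in S,\text{ with equality if }p^0_s>0,\tag{1}$$
$$D^k_s(p^k)=D^0_s(p^0)\ \text{ for all }k\ge1\text{ and }s\in T_k.\tag{2}$$
In that case the mass finally assigned to $s$ is $D^0_s(p^0)$.

**Proposition 1.**

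1. *In every finite problem, the EADA matching is the assignment of a descent that clears the empirical distribution of entries, with capacities equal to the quotas divided by $m$.*
2. *If $\nu$ is rich, some descent clears $(\nu,q)$. All such descents have the same cutoffs and the same assignment $a$.*
3. *Let $\nu$ be rich and $\delta>0$. Consider a finite problem with quotas $\lceil q_sm\rceil$. If $m$ is large enough and the empirical distribution is close enough to $\nu$ in the weak topology, EADA assigns $a(r,e)$ to every student with $|e_s-p^k_s|>\delta$ for all $s$ and $k$.*

*Proof.* *Finite problems.* In each round of EADA, define the cutoff of a school as the highest score there of a remaining student who desires it, or zero if there is none. By Lemma 1, cutoffs weakly fall from round to round, and a school that has left is never desired again by a remaining student. By stability, each remaining student is matched in that round to her choice at these cutoffs.

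Order the schools by the round in which they leave, starting with $s_0$. Let $p^k$ be the cutoff vector of the round in which $s_k$ leaves. This is a descent, and each student exits at her EADA school.

Condition (1) holds because desired schools are full. In particular, all schools that survive the first round are full. By Lemma 1 and induction, they are full in every later round in which they take part, since the remaining students are all assigned and are as many as the remaining seats. This gives (2).

*Uniqueness at one stage.* Let a descent clear $(\nu,q)$, with $\nu$ rich, and fix $k\ge1$. I claim that $p^k$ is the only vector $p\le p^{k-1}$ that has a zero on $T_k$ and satisfies $D^k_s(p)=D^0_s(p^0)$ for all $s\in T_k$.

Suppose that $p\ne p'$ both have these properties. Both vanish outside $T_k$. Exchanging them if necessary, $H=\{s:p_s<p'_s\}$ is a non-empty subset of $T_k$. Moving from $p'$ to $p$ removes no school of $H$ from any budget and adds no school outside $H$. Thus anyone who chooses in $H$ at $p'$ also does so at $p$.

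Pick $s\in H$ and $t\in T_k$ with $p'_t=0$. Then $t\notin H$, and $p^0_t<1$ by (1) because $q_t>0$. Consider the entries whose report begins with $s,t$ and whose scores satisfy
$$p_s<e_s\le p'_s,\qquad e_t>p^0_t.$$
They have positive mass by richness. They choose $t$ at every stage before $k$, so they belong to $A_k$. They choose $t$ at $p'$ and $s$ at $p$. Total demand for $H$ is therefore strictly larger at $p$ than at $p'$, a contradiction.

The same argument with $t=s_0$ shows that only one vector satisfies (1). Indeed, demand for $H$ equals $\sum_{s\in H}q_s$ at $p'$ and cannot exceed this amount at $p$.

*Uniqueness of the descent.* If $p^{k-1}$ already has a zero on $T_k$, it has the properties in the claim, so $p^k=p^{k-1}$. The stages therefore form blocks, and within a block the cutoffs stay constant until all schools with zero cutoff have been listed. The students who exit in a block are the remaining ones whose choice has zero cutoff. Each receives that choice, whatever the order of schools within the block.

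Two clearing descents have the same $p^0$. If they agree on the cutoffs through one block, they begin the next with the same $A_k$ and $T_k$, and the claim gives them the same $p^k$. Their cutoffs and assignments coincide by induction.

*Existence and convergence.* Take finite problems with $m\to\infty$, quotas $\lceil q_sm\rceil$, and empirical distributions converging to $\nu$. Independent samples from $\nu$ provide such a sequence almost surely. Along a subsequence, the descents from part 1 have a common ordering and their cutoffs converge. The limit is a descent.

A student's path through a descent depends only on her report and on how her scores compare with the cutoffs. For large $m$, these comparisons agree with the limiting ones whenever her scores are more than $\delta$ away from the limiting cutoffs. The other entries form a closed set whose $\nu$-mass vanishes as $\delta\to0$, because scores are atomless. For the same reason, the sets defining the limiting demands have $\nu$-null boundaries. Hence all demands converge, and the limit satisfies (1) and (2). This completes part 2.

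If part 3 failed, there would be a sequence as above in which every problem has a student who violates it. Along a subsequence, the preceding paragraph shows that this student receives her assignment under a descent that clears $(\nu,q)$. By part 2 that assignment is $a(r,e)$, a contradiction. ∎

### 4.2 Equilibrium

Fix a descent. The budget $B(e,p^k)$ always contains $s_0,\dots,s_k$. Define a student's *level* as the first stage at which it contains nothing else:
$$L(e)=\min\{k:B(e,p^k)=\{s_0,\dots,s_k\}\}.$$
The level is weakly increasing in every score. Call $\{s_0,\dots,s_{L(e)}\}$ her *menu*. It equals $B(e,p^{L(e)})$, so it contains every school with $p^0_s=0$.

Different students' budgets need not be comparable, but their menus are nested. The next result shows that menus are what matters to a strategic student.

**Proposition 2.** *For every descent and every $e$, the set $\{a(r,e):r\in R\}$ is the menu of $e$.*

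*Proof.* A student who has not exited before stage $L(e)$ must then choose from $\{s_0,\dots,s_{L(e)}\}\cap T_{L(e)}=\{s_{L(e)}\}$. No report therefore leads outside the menu.

Conversely, let $k\le L(e)$. Consider the report that lists $s_k$ first and all other options in decreasing order of index. At a stage $j<k$, the student's budget contains some $s_l$ with $l>j$, because $j<L(e)$. She ranks it above $s_j$, so she does not exit. At stage $k$, her first choice $s_k$ has cutoff zero and she receives it. ∎

The next proposition holds for any share of non-strategic students.

**Proposition 3.** *Let $\varepsilon\in(0,1)$. For every $\varepsilon$-outcome of EADA there is a descent such that almost every type receives, with probability one, her truly favorite option $f(u,e)$ in her menu. Moreover, for every $s\in S$,*
$$(1-\varepsilon)\,\eta(f=s)\le q_s,\qquad\text{and}\qquad(1-\varepsilon)\,\eta(f=s)\ge q_s-\varepsilon\ \text{ if }p^0_s>0.\tag{3}$$

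*Proof.* Take equilibria whose outcomes converge to the given one. Let $\nu_m$ be the equilibrium law of a student's entry, averaged over students. Along a subsequence, $\nu_m$ converges weakly to some $\nu$. We have $\nu\ge\varepsilon\rho$, and strategies do not affect the distribution of scores, so $\nu$ is rich. Take a descent that clears $(\nu,q)$.

Entries are independent across students, so their empirical distribution converges to $\nu$ in probability. Replacing one entry changes it by at most $1/m$ in total variation.

Fix a type none of whose scores equals a cutoff, as is the case for almost every type. By part 3 of Proposition 1, there are numbers $\gamma_m\to0$ such that any student of this type, with any report $r$, receives $a(r,e)$ with probability at least $1-\gamma_m$.

By Proposition 2, she can secure an expected utility of at least $u_f-\gamma_m$. Let $g>0$ be the smallest difference between two of her utilities. If she puts probability $\beta$ on reports with $a(r,e)\ne f$, her expected utility is at most $u_f-\beta g+\gamma_m$, again by Proposition 2. Optimality gives $\beta\le2\gamma_m/g\to0$. Thus she receives $f$ with probability tending to one, and dominated convergence identifies the $\varepsilon$-outcome.

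Finally, $\nu_m(a=s)\to\nu(a=s)=D^0_s(p^0)$. Strategic students contribute $(1-\varepsilon)\eta(f=s)$ to this limit, and non-strategic students contribute between $0$ and $\varepsilon$. Now (3) follows from (1). ∎

Call an outcome a *serial dictatorship by scores* if there are an ordering $s_1,\dots,s_n$ and a weakly increasing function $L:(0,1]^S\to\{0,\dots,n\}$ such that:

- almost every type receives her favorite option in the menu $\{s_0,\dots,s_{L(e)}\}$;
- no school exceeds its capacity, and every school missing from some menu is full.

To see why the name is appropriate, call students in decreasing order of $L$, breaking ties in any way. A school outside a student's menu has been filled before her turn, while her favorite option in the menu has room for her. She therefore takes the best option still available.

**Theorem 1** (Equilibrium Outcomes of EADA). *In every market, every limit outcome of EADA is a serial dictatorship by scores. In particular, it is Pareto-efficient for the true preferences: no feasible reassignment benefits a positive mass of students while harming almost none.*

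*Proof.* Take $\varepsilon$-outcomes converging to the limit outcome as $\varepsilon\to0$, together with their descents from Proposition 3. Along a subsequence, the orderings coincide and the cutoffs converge. The limit is a descent. Let $L$ be its level function and $f$ the favorite option in the corresponding menu.

For almost every type, no score equals a limiting cutoff. Her level along the subsequence is then eventually $L(e)$, so the limit outcome assigns her $f(u,e)$. Taking limits in (3) gives $\eta(f=s)\le q_s$, with equality if the limiting cutoff $p^0_s$ is positive. A school with $p^0_s=0$ belongs to every menu. This proves the first statement.

In a Pareto improvement, students can only move to schools outside their menus. Those schools are full and have a higher index than the mover's current school. Consider the school of highest index that receives a positive mass of movers. It is full and almost none of its students leave, so its capacity is exceeded. ∎

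The function $L$ may depend on the equilibrium. In the following two cases, the aggregate outcome does not.

**Corollary 1.** *Consider any limit outcome of EADA.*

1. *If true rankings are independent of scores, the joint distribution of rankings and assignments is that of random serial dictatorship.*
2. *Suppose that one group outscores the other at every school, and that rankings are independent of scores within each group. Then the joint distribution of groups, rankings and assignments is that of random serial dictatorship within the first group, followed by random serial dictatorship within the second.*

*Proof.* For part 1, break ties in $L$ by an independent lottery. A student's position in the queue is then uniform and independent of her ranking. For part 2, monotonicity of $L$ gives the first group weakly higher levels. Break ties first by group and then by lottery. ∎

Thus, when priorities are independent of tastes, the way in which they are correlated across schools has no effect on EADA's equilibrium rank distribution.

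### 4.3 Rank-Inefficiency and Inequality

DA is strategy-proof, so the benchmark is its truthful outcome. Each student receives her favorite option in $B(e,p)$, where $p$ satisfies (1) for the distribution of true rankings and scores.

In all the markets below, for each school $s$ and each subinterval of $(0,1]$ of positive length, a positive mass of students has a ranking that begins with $s,s_0$ and a score $e_s$ in that interval. Apart from atomless scores, this is all that the stage-0 arguments of Proposition 1 use. Hence $p$ exists, is unique, and is the limit of DA's cutoffs in large samples.

Call $s$ *oversubscribed* if $p_s>0$. Let $O$ be the set of oversubscribed schools and $V=S_0\setminus O$. If $O$ has at most one element, DA's outcome is already Pareto-efficient.

I now consider all Pareto-efficient stable-dominating mechanisms, assuming neither anonymity nor continuity. Say that a type is *safe at $t$* if the $\eta$-mass of types with a higher score at $t$ is less than $q_t$. The next result shows that the manipulation of Table 1 is always available in at least one direction.

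**Proposition 4.** *Suppose that the score vector has a density under $\eta$. Let $x$ be a limit outcome of a Pareto-efficient stable-dominating mechanism. There are numbers $\pi_{st}\in[0,1]$, for distinct $s,t\in S$, with $\pi_{st}+\pi_{ts}\ge1$ and the following property. Almost every type that is safe at $t$ and has $u_s>u_t$ obtains under $x$ an expected utility of at least*
$$\pi_{st}u_s+(1-\pi_{st})u_t.$$

*Proof.* Fix $\varepsilon$ and an equilibrium with $m$ students. Let $E_{st}$ be the event that no student assigned to $t$ has reported $s$ above $t$. If both $E_{st}$ and $E_{ts}$ failed, two students could profitably exchange seats according to their reports. Pareto-efficiency therefore gives $\Pr(E_{st})+\Pr(E_{ts})\ge1$.

Fix a report $r$ that begins with $s,t$. Let $g_i(e)$ be the probability of $E_{st}$ when student $i$ has entry $(r,e)$ and the others follow the equilibrium. Put
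$$\Delta_m(e)=\frac1m\sum_i\big|g_i(e)-\Pr(E_{st})\big|.$$
The law of each student's entry is at least $\varepsilon\rho$. Lemma 2, richness and the Cauchy–Schwarz inequality give $\int\Delta_m(e)^2\,de\le K/(\varepsilon m)$, where $K$ depends only on $\rho$ and $n$. Since $\Delta_m\le1$ and scores have a density, $\int\Delta_m\,d\eta\to0$.

Consider a type with $u_s>u_t$ that is outscored at $t$ by an $\eta$-mass smaller than $q_t-\varepsilon$. With probability tending to one, fewer than $q_tm$ students outscore her there. In that event, if she reports $r$, DA gives her $s$ or $t$, and so does the mechanism. If $E_{st}$ also occurs, she must receive $s$. Her equilibrium utility, averaged over the $m$ students, is therefore at least
$$\Pr(E_{st})\,u_s+(1-\Pr(E_{st}))\,u_t-\Delta_m(e)-o(1).$$

Integrate over any Borel set of such types. Let $m\to\infty$ and then $\varepsilon\to0$, along subsequences on which all the probabilities $\Pr(E_{st})$ converge. Their limits are the required $\pi_{st}$. ∎

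**Theorem 2** (The Cost of Any Efficient Adjustment).

1. *Suppose that utilities and scores have a joint density bounded away from zero, and that at least two schools are oversubscribed. There is $\kappa>0$, depending only on the market, such that every limit outcome of every Pareto-efficient stable-dominating mechanism gives a share of at least $\kappa$ of the students a strictly worse assignment than DA.*
2. *For every $n\ge10$ there is a market with independent uniform scores and the following properties. Under DA, the average rank is at most $6$, and the share of students who receive their last choice is at most $0.9^n$. In every limit outcome of every Pareto-efficient stable-dominating mechanism, that share exceeds $4\%$ and the average rank exceeds $n/25$. Under EADA, the share is exactly $22.5\%$.*

*Proof.* *Part 1.* Fix distinct $s,t\in O$. Let $W_{st}$ be the set of types that are safe at $t$, whose ranking begins with $s,s_0$, and that satisfy $e_s<p_s$ and $u_s+u_t>2u_{s_0}$. This set has positive mass, and DA leaves its members unassigned. Define
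$$\kappa_{st}=\int_{W_{st}}\Big(\frac{u_s+u_t}{2}-u_{s_0}\Big)\,d\eta>0,\qquad\kappa=\min\{\kappa_{st},\kappa_{ts}\}.$$

Take a limit outcome and suppose, without loss of generality, that $\pi_{st}\ge1/2$. By Proposition 4, almost every type in $W_{st}$ obtains at least $(u_s+u_t)/2$. Options in $V$ are worth at most $u_{s_0}$ to her, and all options are worth at most $1$. Her probability of attending a school in $O$ is thus at least $(u_s+u_t)/2-u_{s_0}$.

Relative to DA, a mass of at least $\kappa$ therefore moves from $V$ to $O$. DA fills $O$, so at least as much mass moves from $O$ to $V$. These students had all of $V$ in their DA budgets and chose otherwise. They are strictly worse off.

*Part 2.* Let every school have capacity $0.55/n$. Let scores be uniform, independent across schools and independent of utilities. There are two equally large kinds of students.

- A *selective* student has utility $1$ for one uniformly drawn school, $0.01$ for $s_0$, and less for all other schools.
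- A *flexible* student ranks the schools uniformly at random and ranks $s_0$ last.

Under DA, all cutoffs equal $1-h$, where
$$\tfrac12h+\tfrac12\big(1-(1-h)^n\big)=0.55.$$
Hence $h>0.1$. Selective students have rank at most $2$, and flexible students have expected rank at most $1/h<10$. The average rank is at most $6$, and the share with rank $n+1$ is $(1-h)^n/2\le0.9^n$.

Now take a limit outcome. A selective student with favorite $s$ is safe at some other school with probability
$$1-(1-0.55/n)^{n-1}\ge1-\exp(-0.495)>0.39.$$
When she is, draw $t$ uniformly among those schools. Proposition 4 gives her a utility of at least $\pi_{st}$, so she attends $s$ with probability at least $\pi_{st}-0.01$.

The pair $(s,t)$ is uniform over ordered pairs of distinct schools, and $\pi_{st}$ averages at least $1/2$ over these pairs. Selective students thus occupy a mass of seats of at least $0.5\times0.39\times0.49>0.09$. This leaves less than $0.46$ for the flexible students, whose mass is $0.5$. More than $4\%$ of all students are therefore flexible and unassigned, with rank $n+1$.

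For EADA, apply Corollary 1. First choices are uniform over schools, so under random serial dictatorship the first $55\%$ of the queue takes all the seats. Half of the remaining $45\%$ are flexible. ∎

In this market, DA's average rank is within a factor of 6 of the optimum. Under truthful reports, the same is true of every stable-dominating mechanism. Ortega et al. (2025) show that a factor of order $n$ is the worst possible for a Pareto-efficient matching when there are $n$ students and $n$ seats. Here a factor of order $n$ is produced by the incentives that the adjustment itself creates.

### 4.4 Marginalized Students and Segregation

In Ortega et al. (2025), advantaged students outrank marginalized students everywhere. I allow the advantage to be of any finite size.

In a *logit market*, a share $\alpha\in(0,1)$ of the students is advantaged and the rest is marginalized. Marginalized students' scores have law $P_1$. Advantaged students' scores have law $P_\theta$ for some $\theta>1$, as if they held $\theta$ tickets in each school's lottery.

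Rankings are independent of group and scores, and follow the logit model with weights $w_s>0$ for $s\in S_0$. That is, options are ranked in increasing order of independent exponential variables with rates $w_s$. Write $w(C)=\sum_{s\in C}w_s$. Because the two groups have the same tastes, any segregation is due to priorities and to the mechanism.

Under truthful reports, no Pareto improvement over DA changes who attends the schools in $V$. The students whom DA assigns to $O$ prefer their schools to all of $V$, so they stay in $O$ and fill it. The others already have their favorite option in $V$. Equilibrium play does change the composition of these schools, always in the same direction.

**Theorem 3** (The Deepening of Segregation). *Consider a logit market with at least two oversubscribed schools, and any limit outcome of EADA.*

1. *Every school has the same total enrollment as under DA.*
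2. *At every school that is not oversubscribed, and among the unassigned, the advantaged share is strictly smaller than under DA, where it is already smaller than $\alpha$.*

*Moreover, for any $\alpha\in(0,1)$, $\theta>1$ and $\delta>0$, there is a logit market with a school whose advantaged share is at least $\alpha/\theta$ under DA and less than $\delta$ in every limit outcome of EADA.*

*Proof.* Under DA, and by Theorem 1 also under EADA, each student receives her favorite option from a set $B$ determined by her scores. This set is her budget in the first case and her menu in the second. In both cases $B$ is independent of her ranking, and a school that is missing from $B$ with positive probability is full.

*Step 1: enrollments.* Let $\xi=\mathbb E[1/w(B)]$ and $q_{s_0}=\infty$. The enrollment of $s$ is
$$z_s=w_s\,\mathbb E\big[\mathbf 1\{s\in B\}/w(B)\big].$$
If $s\in B$ almost surely, then $z_s=w_s\xi\le q_s$. Otherwise $z_s=q_s<w_s\xi$. Hence
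$$\sum_{s\in S_0}\min\{q_s,w_s\xi\}=1.\tag{4}$$
The left side is strictly increasing in $\xi$. Both outcomes therefore have the same $\xi$ and the same enrollments, which proves part 1.

They also have the same set of options available to almost everyone, namely $V=\{s:w_s\xi\le q_s\}$. Within each group, enrollments in $V$ are proportional to the weights, so all members of $V$ have the same composition. It remains to compare the probability that an advantaged student is assigned to $V$.

*Step 2: advantaged students and the population.* Let $J\subseteq O$ be the random set of schools that a student ranks above every member of $V$. She is assigned to $V$ exactly when $B\cap J=\varnothing$.

For a fixed set $J$, let $\varphi(J)$ be the probability that $B\cap J=\varnothing$ under DA. Let $\varphi_Y(J)$ and $\varphi_Z(J)$ be the same probability among advantaged and marginalized students. Starred symbols refer to EADA. Let $\psi:[0,1]\to[0,1]$ be the inverse of
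$$y\mapsto\alpha y+(1-\alpha)y^{1/\theta}.$$
It is increasing, strictly convex, and differentiable on $(0,1]$.

Under DA, $\varphi_Z(J)=\prod_{s\in J}p_s$ and $\varphi_Y(J)=\varphi_Z(J)^\theta$. Thus $\varphi_Y=\psi(\varphi)$. Also $\varphi_Y(J)<\varphi_Z(J)$ for non-empty $J$, because cutoffs in $O$ lie strictly between $0$ and $1$. The advantaged share in $V$ is therefore below $\alpha$.

Under EADA, the set of scores with $B\cap J=\varnothing$ is decreasing, because $L$ is weakly increasing. Lemma 3 gives $\varphi^*_Y\le(\varphi^*_Z)^\theta$, which is equivalent to $\varphi^*_Y\le\psi(\varphi^*)$. Part 2 will therefore follow from
$$\mathbb E\,\psi(\varphi^*(J))<\mathbb E\,\psi(\varphi(J)).\tag{5}$$

*Step 3: comparing $\varphi$ and $\varphi^*$.* Use the ordering of schools from Theorem 1. Menus are nested, so $V=\{s_0,\dots,s_j\}$ for some $j$, and $O=T_{j+1}$. Put $T_{n+1}=\varnothing$. I claim that
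$$\mathbb E\big[(\varphi(J)-\varphi^*(J))\,\mathbf 1\{J\subseteq T_k\}\big]\ge0\quad\text{for }j+1\le k\le n+1,\tag{6}$$
with equality for $k=j+1$.

Let $C=S_0\setminus T_k$, and let $J'$ be the set of schools ranked above every member of $C$. The event $J\subseteq T_k$ says that the student's favorite member of $C$ lies in $V$, and on this event $J=J'$. The identity of the smallest of several independent exponential variables is independent of its value. Hence this event is independent of $J'$, and
$$\mathbb E\big[\varphi(J)\,\mathbf 1\{J\subseteq T_k\}\big]=\frac{w(V)}{w(C)}\Pr(B\cap J'=\varnothing).$$
The same identity holds for $\varphi^*$, with menus in place of budgets.

A student with $B\cap J'\ne\varnothing$ is assigned to $T_k$. Therefore
$$\Pr(B\cap J'=\varnothing)\ge1-\sum_{s\in T_k}z_s.$$
Equality holds if every student assigned to $T_k$ has $C\subseteq B$. This is true under EADA for every $k$, because menus are nested. It is true under DA for $k=j+1$, because then $C=V$. Enrollments coincide by Step 1, so (6) follows.

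*Step 4: convexity.* Let $b_k=\Pr(L(e)<k)$, so that $0<b_{j+1}\le\dots\le b_{n+1}=1$. We have $\varphi^*(J)=b_k$, where $k$ is the lowest index of a school in $J$, or $k=n+1$ if $J$ is empty. Consequently,
$$\psi'(\varphi^*(J))=\psi'(b_{j+1})+\sum_{k=j+2}^{n+1}\big(\psi'(b_k)-\psi'(b_{k-1})\big)\mathbf 1\{J\subseteq T_k\}.$$
All coefficients are non-negative. Convexity and (6) give
$$\mathbb E\big[\psi(\varphi(J))-\psi(\varphi^*(J))\big]\ge\mathbb E\big[\psi'(\varphi^*(J))\,(\varphi(J)-\varphi^*(J))\big]\ge0.$$

Every subset of $O$ occurs as $J$ with positive probability, so the first inequality is strict unless $\varphi=\varphi^*$. Take distinct $s,t\in O$. Nested menus give $\varphi^*(\{s,t\})=\min\{\varphi^*(\{s\}),\varphi^*(\{t\})\}$. Under DA, $\varphi(\{s,t\})$ is strictly below both $\varphi(\{s\})$ and $\varphi(\{t\})$. Hence $\varphi\ne\varphi^*$, which proves (5).

*Step 5: magnitude.* Let $N\ge2$ and $z=N^{-1/2}$. Take $N$ schools with weight $1$ and capacity $(1-z)/N$. Add one school with capacity $1$, and give it and $s_0$ weight $1/2$ each. Since $z>1/(N+1)$, equation (4) has the solution $\xi=z$. Thus $V$ consists of the added school and $s_0$, and it enrolls a mass $z$.

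Because $w(V)=1$, the size of $J$ is uniform on $\{0,\dots,N\}$. Under DA the $N$ schools have a common cutoff $p\in(0,1)$, and
$$\mathbb E\,\varphi_Y(J)=\frac{1-p^{\theta(N+1)}}{(N+1)(1-p^\theta)}\ge\frac{1-p^{N+1}}{(N+1)\,\theta(1-p)}=\frac{\mathbb E\,\varphi_Z(J)}{\theta}\ge\frac z\theta.$$
The advantaged share at the added school is therefore at least $\alpha/\theta$.

Under EADA, the $N$ schools have equal weights and equal enrollments. By the formula for $z_s$ and the nesting of menus, almost every menu contains all of them or none. Thus $\varphi^*(J)$ takes a single value $b$ on non-empty sets, and $b\le\mathbb E\,\varphi^*(J)=z$. Since $\psi(b)\le(b/(1-\alpha))^\theta$, the advantaged share at the added school is at most
$$\frac\alpha z\,\mathbb E\,\psi(\varphi^*(J))\le\frac{\alpha}{(N+1)z}+\frac{\alpha\,z^{\theta-1}}{(1-\alpha)^\theta}.$$
This tends to zero as $N\to\infty$. ∎

The added school is the largest in the district when $N$ is large. Under DA, it enrolls students who were unlucky at the schools they ranked above it, and advantaged students are unlucky almost as often as others when $\theta$ is close to one. Under EADA, a student can convert good luck at any school into a seat at the school she wants. The added school then mainly enrolls the students at the very end of a single queue. There, even a slight disadvantage in odds makes marginalized students the overwhelming majority.

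## 5. Conclusion

In large markets with known priorities and a vanishing share of non-strategic students, EADA attains Pareto-efficiency in every limit of equilibria. It does so by becoming a serial dictatorship. Under the conditions of Theorem 2, neither EADA nor any other efficient stable-dominating mechanism remains a Pareto improvement over DA. A district that expects families to learn the mechanism should therefore weigh EADA against DA as it would weigh a single queue against school-specific priorities. That choice has losers, and it can worsen ranks and deepen segregation.

The analysis keeps the number of schools fixed and does not cover partial consent, limits on list length, or lotteries drawn after lists are submitted. For stable-dominating mechanisms other than EADA, it gives bounds rather than a full description. Whether concealing lottery numbers preserves some of the gains available under truthful reporting remains open.
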